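# Tight Loss Exponents for Polynomial-Time Worker Scheduling with Quality-Dependent Profits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowdsourcing platform that schedules workers under long-term budgets and per-slot capacities faces an NP-hard assignment problem in every slot. We determine how much utility this costs in polynomial time. The answer is given by a combinatorial parameter of the profit matrix, its *rise* $S(m)$.

Consider $m$ workers, profits in $[0,1]$, worker-independent task sizes, and at most $k$ tasks per worker. A single randomized algorithm loses $O(k\log^2 n)\,S(m)$ in expectation, where $n$ counts workers and task options. Conversely, take any class of matrices that is closed under copying and deleting rows and columns and whose rise has efficiently constructible witnesses. Unless NP = RP, loss $m^{-\delta}S(m)$ is unattainable on that class for any $\delta>0$, already for $k=3$. The optimal loss exponent for bounded $k$ is therefore $d/(d+2)$ for profits of rank $d$, and $d/(d+1)$ for profits that are Lipschitz in $d$ worker attributes.

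For the logarithmic model of Wang et al., with bounded parameters, unknown quality and i.i.d. task batches, we obtain regret $\tilde O(m\sqrt T+m^\theta T)$ with no budget violation. Here $\theta=1/3$ if profit depends on mean quality, and $\theta=1/2$ if it depends on realized quality. The first term is statistically necessary, and polynomial-time schedulers cannot lower $\theta$ unless NP = RP.

**Key Words and Phrases:** mobile crowdsourcing, generalized assignment, additive approximation, Lyapunov optimization, regret

## 1 Introduction

In mobile crowdsourcing, a platform repeatedly buys resources from workers and spends them on sensing tasks. Wang et al. [1] formulated this problem with four features at once: unknown worker quality, heterogeneous tasks, long-term budgets, and short-term capacities. They reduce it to one optimization problem per slot and solve that problem by Markov approximation. The running time of this step is proportional to the number of feasible schedules.

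Some difficulty is unavoidable, because the short-term capacities make each slot a multiple knapsack problem with worker-dependent profits. Known results cover two extremes. If profits do not depend on the worker, there is an approximation scheme. If they depend on the worker arbitrarily, the problem is APX-hard [2]. Crowdsourcing lies in between, since a worker affects profit only through quality. We ask how the loss of the best polynomial-time scheduler depends on the profit model.

There are three challenges. First, a slot may contain more distinct tasks than workers, so bounds that count coupling constraints say nothing. Second, the budgets give each worker a different and changing resource price. Third, a matching lower bound must be built from the given profit model, with no freedom to design profits.

We handle these with one object, a *staircase*. This is a sequence of worker–task pairs with prices, in which each worker prefers its own task to all earlier ones by a fixed margin. If all staircases are short or shallow, the dual solutions of the scheduling relaxation have short approximate descriptions. A small random perturbation then breaks most ties, which makes the relaxation nearly integral. If a long, steep staircase exists, each of its steps can hold a separate copy of a hard packing instance.

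Our contributions are as follows.

- **An algorithm for every profit matrix.** For profits in $[0,1]$, worker-independent sizes, at most $k$ tasks per worker and arbitrary nonnegative resource prices, the expected loss is $O(k\log^2 n)S(m)$ (Theorem 5.4). The algorithm needs no knowledge of the matrix's structure.
- **A converse for every explicit class.** Unless NP = RP, loss $m^{-\delta}S(m)$ is impossible for $k=3$ (Theorem 5.5). This settles the exponent for low-rank and Lipschitz profits when $k$ is bounded (Theorem 5.8). Even for profits of the form quality × task value, the exponent is $1/3$.
- **Matching regret bounds.** For the model of [1] with bounded parameters and i.i.d. batches, we achieve regret $\tilde O(m\sqrt T+m^\theta T)$ and respect every budget at all times (Theorem 5.10). The first term is necessary, and the exponent $\theta$ is optimal for polynomial time unless NP = RP (Theorem 5.11).

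Section 2 reviews earlier work and Section 3 gives the model. Section 4 describes the algorithms, Section 5 analyzes them, and Section 6 concludes.

## 2 Related Works

### 2.1 Scheduling with Unknown Quality and Long-Term Constraints

Wang et al. [1] combine virtual queues [3] with upper confidence bounds. Their budgets hold asymptotically, and their regret bound concerns the quality of the first worker selected in a slot. Utility regret under budgets has been bounded when the per-slot problem is tractable, for example with matroid constraints [4] or one task per round [5]. Our online layer uses the same standard tools. Its bounded queues follow the energy-queue technique of Huang and Neely [6].

### 2.2 Assignment under Short-Term Constraints

With bin-independent profits, multiple knapsack has a polynomial-time approximation scheme [2], and so does its multiple-choice version [7]. Lai et al. [8] treat concave utilities on identical servers. For general profits, the configuration linear program (LP) gives ratio $1-1/e-\varepsilon$ [9] and slightly more [10]. See [11] for recent hardness results.

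Additive guarantees are classical in bin packing [12, 13]. Shapley–Folkman bounds [14, 15] apply more widely, but their exact forms grow with the number of active coupling constraints. Here that number can be linear in $m$.

Several of our tools have precedents. Udell and Boyd [14] use a random objective to find extreme points, and Eldan and Singh [16] use one to find partial colorings. Our tie-breaking argument is related to these and to the isolation lemma [17]. Staircases resemble eluder sequences [18], and Lemma 5.2 is a sample compression argument [19]. Lemma 5.6 adapts the idea behind Dudley's approximation of convex bodies [20]. Theorem 5.9 uses Behrend's construction [21].

### 2.3 Comparison Analysis

Table 1 compares the per-slot guarantees. When the optimum is linear in $m$, a constant ratio permits a linear loss, whereas our loss in the model of [1] is $\tilde O(m^\theta)$. Ratio guarantees remain preferable when the optimum is very small. We know of no earlier result that determines the additive loss from the profit class.

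**Table 1. Per-slot guarantees**

| Work | Dependence of profit on the worker | Polynomial time | Guarantee |
|---|---|---|---|
| [1] | Through quality | No | Near-optimal at stationarity |
| [2, 7] | None | For fixed $\varepsilon$ | Ratio $1-\varepsilon$ |
| [9, 10] | Arbitrary | Yes | Ratio about $1-1/e$ |
| This article | Arbitrary, with worker-independent sizes | In expectation | Loss $O(k\log^2 n)S(m)$ |

## 3 System Model and Problem Formulation

### 3.1 System Model

There are $m\ge2$ workers and $T$ slots. In slot $t$ the platform sees a batch $\mathcal A_t$ of tasks. Batches are i.i.d. from an unknown distribution with $\mathbb E|\mathcal A_t|\le N$. Tasks within a batch may be arbitrarily dependent. Task $j$ has parameters $\alpha_j,\beta_j\ge0$ and a minimum requirement $r_j\ge1$. Resources cost $\tau>0$ per unit.

Worker $i$ has ratings $q_i^t\in[0,1]$, drawn from an unknown law with mean $q_i$. Ratings are independent of each other and of the batches. The platform sees $q_i^t$ only after using worker $i$ in slot $t$.

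If worker $i$ spends $R_{ij}\ge r_j$ on task $j$, the profit is
$$\alpha_j\log(1+\beta_j\,q\,R_{ij}).\tag{1}$$
The profit formula of [1] uses the realized quality, while its algorithm works with one quality estimate per worker. We treat both readings.

- In the **scalar model**, $q=q_i$ in (1). We set $\theta=1/3$.
- In the **fluctuating model**, $q=q_i^t$ in (1). We set $\theta=1/2$.

### 3.2 Constraints

A schedule $R$ gives each task to at most one worker. The load $\ell_i(R)=\sum_jR_{ij}$ must satisfy the short-term constraint $\ell_i(R)\le b_i$. Write $\ell_0=\sum_{i=1}^m\ell_i$.

Worker $i$ has a time-average budget $B_i\ge0$, and the platform has a time-average monetary budget $\tau B_0\ge0$. We impose these on every sample path and every prefix:
$$\sum_{s\le t}\ell_i(R_s)\le tB_i\qquad(0\le i\le m,\ t\le T).\tag{2}$$

A fixed integer $\Lambda\ge300$ bounds all $\alpha_j,\beta_j,b_i$ and $\tau$. Constants in results about this model may depend on $\Lambda$. The profit of a task is at most $L=\Lambda^3$. Without loss of generality, $B_i\le\Lambda$ for $i\ge1$ and $B_0\le m\Lambda$.

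### 3.3 Problem Definition

Let $U(R)$ be the expected profit of $R$ minus $\tau\ell_0(R)$. Let $U^*$ be the supremum of $\mathbb E\,U(R)$ over randomized rules that map a batch to a schedule and satisfy $\mathbb E\,\ell_i(R)\le B_i$ for $0\le i\le m$.

A policy obeying (2) earns at most $TU^*$ in expectation, even if it knows the quality laws and all batches. Indeed, its schedule in a uniformly random slot, conditioned on that slot's batch, is such a rule.

**Problem 1.** Choose schedules online, subject to Section 3.2, to minimize
$$\mathrm{Reg}(T)=TU^*-\mathbb E\sum_{t\le T}U(R_t).$$

## 4 Online Worker Scheduling Framework

### 4.1 Overview

Virtual queues turn the budgets into resource prices, and optimistic estimates replace the unknown qualities. Each slot then becomes an instance of the problem below. We state it for arbitrary profits.

### 4.2 Problem Transformation

**Problem 2 (Priced Assignment, PA).** There are $m$ workers with capacities $b_i\ge0$ and prices $\mu_i\ge0$, a cap $k\ge1$, and a finite set $\mathcal O$ of options. Option $o$ belongs to a task $j(o)$, has size $s_o>0$, and yields profit $p(i,o)\in[0,1]$ with worker $i$. Choose at most one option per task and assign it to a worker. Worker $i$ may receive at most $k$ options, of total size at most $b_i$. Maximize the sum of $p(i,o)-\mu_is_o$ over assigned pairs.

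All data are rational. Put $n=m+|\mathcal O|$ and let $J$ be the number of tasks. We may assume $k,J\le|\mathcal O|$. The *loss* of a solution is the optimum OPT minus its value.

**Definition 4.1.** A *staircase* of $p$ with $K$ steps and height $h>0$ is a sequence $(i_a,o_a,y_a)_{a=1}^K$ with $y_a\ge0$, such that the values $v_a=p(i_a,o_a)-y_a$ satisfy
$$v_a\ge h\quad\text{for all }a,\qquad v_{a'}\ge p(i_{a'},o_a)-y_a+h\quad\text{for all }a<a'.\tag{3}$$
Rows and columns may repeat. The *rise* $S_p(m)$ is the supremum of $Kh$ over staircases with $K\le m$, and is $0$ if there are none.

The rise depends only on the profits. For example, it is at most $1$ if all rows are equal, and it is $m$ for the $m\times m$ identity matrix.

### 4.3 Perturb-and-Prune Method

If $p=0$, return the empty solution. Otherwise scale $p$ and $\mu$ together so that $\max p=1$. The loss and the rise scale equally, and a one-step staircase now gives $S_p(m)\ge1$.

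**Candidates.** A *bundle* for worker $i$ is a multiset of at most $k$ options with total size at most $b_i$. It may repeat a task. At task prices $y\in[0,1]^J$, its *weight* is $\sum_o(p(i,o)-\mu_is_o-y_{j(o)})$.

A bundle within $1/m$ of the maximum weight can be found in polynomial time. Discard options of nonpositive weight and round the other weights down to multiples of $1/(km)$. Then use dynamic programming to find the least size for each option count and rounded total.

**Relaxation.** Replace each option in a bundle $c$ by a *seat* $e$ of the same size $s_e$. Any option of size at most $s_e$ may occupy the seat. Let $i_e$ be the seat's worker, and let $\kappa_c=\mu_i\sum_{e\in c}s_e$ be the cost of a bundle of worker $i$.

For nonempty candidate lists $\mathcal C=(\mathcal C_i)$ and bonuses $\xi_c$, define
$$\mathrm{val}(\mathcal C,\xi)=\max\ \sum_{e,\,o:\,s_o\le s_e}p(i_e,o)x_{eo}+\sum_c(\xi_c-\kappa_c)z_c\tag{4}$$
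over $x,z\ge0$ satisfying
$$\sum_ox_{eo}\le z_c\ \ (e\in c),\qquad \sum_e\sum_{o:\,j(o)=j}x_{eo}\le1\ \ (\text{all }j),\qquad\sum_{c\in\mathcal C_i}z_c=1\ \ (\text{all }i).$$
The *surplus* of $\mathcal C$ is $\sum_i(|\mathcal C_i|-1)$.

**Algorithm 1: Perturb and Prune**

1. Put $D=J+km$, $H=D^4$ and $y=0$. Repeat $H$ times:
   - For each worker $i$, append to $\mathcal C_i$ a bundle whose weight at $y$ is within $1/m$ of the maximum.
   - If task $j$ occurs $n_j$ times in these $m$ bundles, replace $y_j$ by $y_j+(n_j-1)/D^2$, clipped to $[0,1]$.
2. While the surplus $u$ is positive, run a *phase*. For $\sigma=1/m,2/m,4/m,\dots$:
   - Draw fresh independent bonuses $\xi_c$ uniformly from $\{0,\sigma,\dots,1023\sigma\}$ and solve (4).
   - If the support of $z$ has surplus less than $u/2$, replace $\mathcal C$ by that support and end the phase.
3. Each worker now has one bundle. Return a maximum-profit matching of tasks to its seats, using the best option that fits for each pair.

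### 4.4 Worker Quality Learning

If worker $i$ has been observed $n_i\ge1$ times, put $\epsilon_i=\sqrt{\ln(2mT)/n_i}$.

In the scalar model, use the empirical mean plus $\epsilon_i$, capped at $1$. In the fluctuating model, use the law on $[0,1]$ whose distribution function on $[0,1)$ is $\max\{0,\hat F_i-\epsilon_i\}$, where $\hat F_i$ is the empirical one. An unobserved worker is given quality $1$ and $\epsilon_i=1$.

Let $U_t^+$ denote utility under these estimates in slot $t$.

### 4.5 Algorithm Design

**Algorithm 2: Online Scheduling**

Put $V=\lceil\sqrt T\rceil$ and $\bar Q=VL+\Lambda$. Start with $Q_i=\bar Q$ for $i\ge1$ and $Q_0=m\bar Q$. In each slot:

1. Set $\lambda_i=(Q_i+Q_0/m)/V$.
2. Form a PA instance with $k=\Lambda$ and $\mu_i=(\tau+\lambda_i)/L$. Task $j$ has options of sizes $r_j,r_j+1/m,\dots$ up to $\Lambda$. Their profits are the optimistic expected profits divided by $L$, computed within $1/m$.
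3. Run Algorithm 1. Cancel the tasks of every worker with $\lambda_i>L$, and execute the resulting schedule $R_t$.
4. Update the estimates, and set $Q_i\leftarrow\max\{0,Q_i+\ell_i(R_t)-B_i\}$ for $0\le i\le m$.

## 5 Performance Analysis

### 5.1 Approximation Analysis

Write $S=S_p(m)\ge1$. For task prices $y$, define
$$\pi_y(e)=\max\Big\{0,\max_{o:\,s_o\le s_e}\big(p(i_e,o)-y_{j(o)}\big)\Big\},\qquad\varphi_c(y)=\sum_{e\in c}\pi_y(e)-\kappa_c.$$
In the dual of (4), $\pi_y(e)$ is the least feasible multiplier of seat $e$ given the task multipliers $y$. Prices above $1$ are never useful. Hence
$$\mathrm{val}(\mathcal C,\xi)=\min_{y\in[0,1]^J}\Big\{\sum_jy_j+\sum_i\max_{c\in\mathcal C_i}\big(\varphi_c(y)+\xi_c\big)\Big\}.\tag{5}$$
By complementary slackness, every bundle in the support of an optimal $z$ attains its worker's maximum at any minimizing $y$.

**Lemma 5.1.** After Step 1, $\mathrm{val}(\mathcal C,0)\ge\mathrm{OPT}-2$.

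*Proof.* Let $F_r(y)$ be $\sum_jy_j$ plus the total weight at $y$ of the bundles chosen in round $r$. Let $y^r$ be that round's prices. An optimal solution uses each task at most once, so $F_r(y^r)\ge\mathrm{OPT}-1$.

Each $F_r$ is affine with gradient norm at most $D$, and the cube has diameter at most $D$. The update is projected gradient descent with step $\eta=H^{-1/2}$. As in [22], for every $y$ in the cube,
$$F_r(y^r)-F_r(y)\le\frac{|y^r-y|^2-|y^{r+1}-y|^2}{2\eta}+\frac{\eta D^2}{2}.$$
The average of the right side is at most $D^2/\sqrt H=1$. Thus $H^{-1}\sum_rF_r(y)\ge\mathrm{OPT}-2$ for every $y$.

Finally, $\varphi_c(y)$ is at least the weight of $c$, and a maximum is at least an average. Apply (5). ∎

The next lemma shows that the dual solutions have short descriptions. Put $\omega=\log_2(1+(m+1)|\mathcal O|)$.

**Lemma 5.2.** For an integer $u\ge1$, let $K=\min\{m,\lfloor u/\omega\rfloor+1\}$ and $\rho=3kS/K$. For any candidate lists, the set $\{\varphi(y):y\in[0,1]^J\}$ is covered by at most $2^u$ balls of radius $\rho$ in the maximum norm.

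*Proof.* Fix $y$ and put $h=2S/K$. Scan all seats in nondecreasing order of size, keeping an initially empty list of options. At seat $e$, let $f(e)$ be the maximum of $0$ and of $p(i_e,o)-y_{j(o)}$ over listed options. If $\pi_y(e)\ge f(e)+h$, append an option attaining $\pi_y(e)$. By the scanning order, every option listed so far fits the current seat.

The appended options, with their workers and prices, form a staircase of height $h$. It has fewer than $K$ steps, because $K\le m$ and $Kh>S$.

Round the listed prices up to multiples of $1/m$. Define $\tilde\pi(e)$ like $\pi_y(e)$, using only the listed options that fit $e$ and their rounded prices. Then
$$\pi_y(e)-h-1/m\le\tilde\pi(e)\le\pi_y(e).$$
The rounded list therefore determines every $\varphi_c(y)$ within $k(h+1/m)\le\rho$. There are at most $2^{\omega(K-1)}\le2^u$ such lists. ∎

**Lemma 5.3.** In a phase with surplus $u$, a trial with $\sigma>4\rho$ fails with probability at most $4^{-u}$.

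*Proof.* Fix the cover from Lemma 5.2 before drawing the bonuses. Workers with two or more candidates have at most $2u$ candidates in total. So there are at most $2^{2u}$ possible supports.

Fix a center $\tilde\varphi$ and a support of surplus at least $u/2$. For each worker, choose a reference bundle $c'$ in this support. Suppose that an optimal solution has this support and that a minimizer $y$ of (5) satisfies $\|\varphi(y)-\tilde\varphi\|_\infty\le\rho$. By complementary slackness, every other supported bundle $c$ of the same worker satisfies
$$|\xi_c-\xi_{c'}+\tilde\varphi_c-\tilde\varphi_{c'}|\le2\rho.\tag{6}$$

Condition on the reference bonuses. Each inequality (6) confines a different independent bonus to an interval of length $4\rho<\sigma$. That interval contains at most one of its $1024$ possible values. There are at least $u/2$ inequalities, so they all hold with probability at most $2^{-5u}$.

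A failed trial implies this event for some center and some support. The union bound gives $2^u2^{2u}2^{-5u}=4^{-u}$. ∎

**Theorem 5.4.** On every PA instance, Algorithm 1 runs in expected polynomial time and returns a feasible solution with expected loss $O(k\log^2n)\,S_p(m)$. The implied constant is absolute.

*Proof.* Consider a phase with surplus $u$. Let $\sigma^*$ be the first value in the doubling sequence that exceeds $4\rho$. Since $\rho\ge1/m$, we have $\sigma^*\le8\rho$. By Lemma 5.3, the phase reaches $2^j\sigma^*$ with probability at most $4^{-j}$. The accepted value therefore satisfies $\mathbb E\sigma\le2\sigma^*\le16\rho$.

Compare the accepted solution with an optimal solution for zero bonuses. The accepted solution is at least as good for the perturbed objective. The two collect the same bonus from each worker with one candidate. For each of the at most $\min\{u,m\}$ other workers, their bonuses differ by at most $1023\sigma$. Hence the phase lowers $\mathrm{val}(\mathcal C,0)$ by at most $1023\sigma\min\{u,m\}$.

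Since $\min\{u,m\}/K\le\omega$, the expected decrease is $O(k\omega S)$. There are $O(\log(mH))=O(\log n)$ phases, and $\omega=O(\log n)$. Lemma 5.1 contributes a further loss of at most $2\le2S$.

With one bundle per worker, (4) is a bipartite matching LP and has an integral optimum. The matched options respect the capacities and the cap. Their cost is at most the cost of the seats, since $\mu_i\ge0$.

All the LPs have polynomial size. The geometric tail above bounds both the number of trials and the bit lengths of the bonuses. ∎

### 5.2 Hardness Analysis

Let $\mathcal P$ be a class of rational matrices with entries in $[0,1]$, not all zero. Assume that it is closed under copying, deleting and permuting rows and columns. Put $S_{\mathcal P}(m)=\sup_{p\in\mathcal P}S_p(m)$.

Call $\mathcal P$ *explicit* if there is a constant $c>0$ with the following property. Given $K$, one can construct in time $\mathrm{poly}(K)$ a matrix in $\mathcal P$ and a staircase of it with $K'\le K$ steps and height $h$, such that $K'h\ge cS_{\mathcal P}(K)$.

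We reduce from 3-Partition, which is strongly NP-complete [23]. Its input is $3\nu$ rationals $w_j\in(1/4,1/2)$ with sum $\nu$. The question is whether they split into $\nu$ triples, each of sum at most $1$.

**Theorem 5.5.** Let $\mathcal P$ be explicit and let $\delta>0$. Unless NP = RP, no randomized algorithm running in expected polynomial time has expected loss at most $m^{-\delta}S_{\mathcal P}(m)$ on all PA instances with $p\in\mathcal P$ and sufficiently large $m$. This holds with $k=3$, zero resource prices and one option per task.

*Proof.* Take $K=\nu^{\lceil2/\delta\rceil}$ and construct the staircase. For each step $a$, create a *level* consisting of:

- $\nu$ workers with row $i_a$ and capacity $4^a$;
- $3\nu$ tasks with column $o_a$ and sizes $4^aw_j$.

Add workers of capacity zero until $m=\nu K$. Put $W=3\nu\sum_ap(i_a,o_a)$. If the partition exists, using it at each level gives value $W$.

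Suppose that it does not exist. Define the *reduced profit* of an assigned task of level $a$ as its profit minus $y_a$. Consider a worker of level $a'$.

- No task of a higher level fits.
- A task of level $a'$ contributes $v_{a'}$.
- A task of a lower level contributes at most $v_{a'}-h$, by (3).
- An unused position among the three contributes $0\le v_{a'}-h$.

The worker's total reduced profit is thus $3v_{a'}$ if it holds three tasks of its own level, and at most $3v_{a'}-h$ otherwise. Every level has at least one worker of the second kind. Adding back the nonnegative prices of all tasks gives $\mathrm{OPT}\le W-K'h$.

Truncating staircases shows that $S_{\mathcal P}(\nu K)\le\nu S_{\mathcal P}(K)$. The assumed expected loss is therefore at most $S_{\mathcal P}(K)/\nu$, which is at most $K'h/4$ for large $\nu$.

By Markov's inequality, the algorithm exceeds $W-K'h$ with probability at least $3/4$ on yes-instances. It never does so on no-instances. Truncating its running time puts 3-Partition in RP. ∎

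For bounded $k$ and $n=\mathrm{poly}(m)$, Theorems 5.4 and 5.5 determine the best loss on every explicit class up to a factor $m^{\delta}$, for arbitrarily small $\delta$.

### 5.3 Analysis of Concrete Profit Models

**Lemma 5.6.** Fix a bounded convex set $X\subset\mathbb R^d$ and a constant $M$. Suppose that $p(i,o)\in[0,1]$ has the form $\psi_o(x_i)$ throughout, or the form $\psi_i(x_o)$ throughout, with all points in $X$. Suppose also that each $\nabla\psi$ is bounded by $M$ and is $M$-Lipschitz on $X$. Then $S_p(m)=O(m^{d/(d+2)})$.

*Proof.* Take a staircase with $K$ steps and height $h\le1$. We first obtain numbers $t_a\in[0,1]$, points $x_a\in X$ and vectors $|\eta_a|\le M$ such that, for $a<a'$,
$$t_{a'}\ge t_a+\langle\eta_a,x_{a'}-x_a\rangle-\tfrac M2|x_{a'}-x_a|^2+h.\tag{7}$$
For the first form, take $t_a=v_a$ and apply Taylor's inequality to $\psi_{o_a}$ in (3). For the second form, (3) reads
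$$y_a\ge y_{a'}+\psi_{i_{a'}}(x_a)-\psi_{i_{a'}}(x_{a'})+h.$$
Expand at $x_{a'}$, take $t_a=y_a$, and reverse the order of the steps.

The function
$$A_a(x)=t_a+\langle\eta_a,x-x_a\rangle-\tfrac M2|x-x_a|^2+\tfrac M2|x|^2$$
is affine with bounded coefficients. By (7), $A_{a'}(x_{a'})\ge A_a(x_{a'})+h$. Define
$$E_a(z)=\min_{x\in\mathbb R^d}\big\{A_a(x)+\tfrac12|x-z|^2\big\}=A_a(z)-\tfrac12|\nabla A_a|^2,\qquad z_a=x_a+\nabla A_a.$$
Evaluating the minimum at $x_{a'}$ gives, for $a<a'$,
$$E_a(z)\le A_{a'}(x_{a'})-h+\tfrac12|x_{a'}-z|^2=E_{a'}(z)-h+\tfrac12|z-z_{a'}|^2.$$

The points $z_a$ lie in a fixed bounded set. Cover it by $O(h^{-d/2})$ balls of radius $\sqrt h$. Among the steps whose $z_a$ lies in the ball with center $z$, the bounded quantity $E_a(z)$ increases by at least $h/2$ each time. Each ball thus accounts for $O(1/h)$ steps.

It follows that $K=O(h^{-1-d/2})$, and so $Kh=O(K^{d/(d+2)})$. ∎

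**Lemma 5.7.** Let $x_0,f_0\in\mathbb R^d$ satisfy $Y:=\langle x_0,f_0\rangle/2>0$, and fix a sufficiently small $\zeta>0$. For every integer $G\ge1$, the profit function $\langle x,f\rangle$ has a staircase with $G^{d+2}$ steps and height $h=\zeta^2/(2G^2)$. Its rows lie in $x_0+[0,\zeta]^d$ and its columns lie in $f_0+[0,\zeta]^d$.

*Proof.* Index the steps by pairs $(g,z)$ with $g\in\{0,\dots,G^2-1\}$ and $z\in(\zeta/G)\{0,\dots,G-1\}^d$. Order them by nondecreasing $g$. Step $(g,z)$ has row $x_0+z$, column $f_0+z$ and price
$$y_{g,z}=Y+\langle x_0,z\rangle+\tfrac12|z|^2-gh.$$
With $F(z')=Y+\langle z',f_0\rangle+\frac12|z'|^2$, direct expansion gives
$$\langle x_0+z',f_0+z\rangle-y_{g,z}=F(z')+gh-\tfrac12|z-z'|^2.\tag{8}$$
All prices and all values in (8) are $Y+O(\zeta)$, uniformly in $G$. For small $\zeta$ they exceed $h$.

A step preceding $(g',z')$ has $g\le g'$, and has $g<g'$ or $z\ne z'$. Either condition lowers (8) by at least $h$. ∎

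**Theorem 5.8.** Fix $d\ge1$. The following classes of rational matrices with entries in $[0,1]$ are explicit and have $S_{\mathcal P}(m)=\Theta(m^\chi)$.

1. Matrices of rank at most $d$, with $\chi=d/(d+2)$.
2. Matrices $\psi_o(x_i)$ with $x_i\in[0,1]^d$ and each $\psi_o$ 1-Lipschitz, with $\chi=d/(d+1)$.

On each class, expected loss $O(km^\chi\log^2n)$ is attainable in expected polynomial time. Unless NP = RP, loss $m^{\chi-\delta}$ is unattainable for any $\delta>0$, even for $k=3$.

*Proof.* (1) Choose a basis of maximum volume among the rows. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Thus $p(i,o)=\langle x_i,f_o\rangle$ with $x_i\in[-1,1]^d$ and $|f_o|\le\sqrt d$, and Lemma 5.6 applies. For the lower bound and explicitness, use Lemma 5.7 with every coordinate of $x_0$ and $f_0$ equal to $1/(2d)$ and with $\zeta$ rational.

(2) If the rows of steps $a<a'$ are within distance $h/2$, then $v_{a'}\ge v_a+h/2$. Covering the cube gives $K=O(h^{-d-1})$, which yields the upper bound.

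For the lower bound, let $h=1/(2G)$. Use steps $(g,z)$ with $g\in\{0,\dots,G-1\}$ and $z\in h\{0,\dots,G-1\}^d$, ordered by $g$. Give such a step row $z$, column $\psi_z(x)=\frac12+\max\{0,h-|x-z|\}$ and price $\frac12-gh$. Its column has reduced profit $(g+1)h$ at row $z$ and $gh$ at every other row. So (3) holds with $G^{d+1}$ steps.

The algorithmic statements follow from Theorems 5.4 and 5.5. ∎

The model of Section 3 has bounded capacities, continuous resource amounts and no separate cap. It therefore needs its own reduction.

**Theorem 5.9.** Fix either quality model and $0<\delta<\theta$. Given one slot with known quality laws and a number $W$, it is NP-hard to distinguish $\max_RU(R)\ge W$ from $\max_RU(R)\le W-m^{\theta-\delta}$. This holds with $3m$ tasks, $\tau=1$, $r_j\in[1,5/4]$, $b_i\in[3,4)$, and numbers of $O(\log m)$ bits.

*Proof.* **Embedding bilinear profits.** Write $\beta_j=\gamma_j/r_j$, and take $(\alpha_j,\gamma_j)$ near $(0.9,256)$. The derivative of (1) in the resource amount is at most $\alpha_j/R_{ij}<1=\tau$. We may therefore assume that every served task receives exactly $r_j$. Its expected profit then has the form $\langle x_i,f_j\rangle$, as follows.

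In the scalar model, take $d=1$ and $\gamma_j=256$. Set $x_i=\log(1+256q_i)$ and $f_j=\alpha_j$, with $q_i$ near $1/2$.

In the fluctuating model, take $d=2$ and ratings in $\{0,\frac12,1\}$. Let $x_i$, near $(\frac13,\frac13)$, consist of the probabilities of $\frac12$ and $1$. Set
$$f_j=\big(\alpha_j\log(1+\gamma_j/2),\ \alpha_j\log(1+\gamma_j)\big).$$
The Jacobian determinant of this map at $(0.9,256)$ is $0.9\big(\frac{\log129}{257}-\frac{\log257}{258}\big)\ne0$.

In both models, $x_i$ and $f_j$ range over neighborhoods of points with $\langle x_0,f_0\rangle>3$. Lemma 5.7 applies, and for small $\zeta$ all its prices exceed $5/4$. Note that $\theta=d/(d+2)$.

**Choosing the levels.** Take a 3-Partition instance whose numbers have $O(\log\nu)$ bits. Fix a large even integer $e$ and put $G=(3\nu)^{e/2}$. Consider the integers with $e$ digits in base $3\nu$, all digits being less than $\nu$. Let $\mathcal B$ be a largest subset whose digit vectors have equal Euclidean norm. Then
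$$\mathcal B\subset[0,G^2),\qquad|\mathcal B|\ge\nu^{e-2}/e=\Omega(G^{2-4/e}).$$
Adding three members of $\mathcal B$ produces no carries. By strict convexity of the ball, $g_1+g_2+g_3=3g$ within $\mathcal B$ forces $g_1=g_2=g_3=g$.

**The instance.** For every step $(g,z)$ of Lemma 5.7 with $g\in\mathcal B$, create $\nu$ workers with its row and $3\nu$ tasks with its column. Set
$$b_i=3+\frac{3g+1}{4G^2},\qquad r_j=1+\frac{g+w_j}{4G^2}.$$
Let $W$ be the sum, over all tasks, of the profit with a worker of the same step minus $r_j$. If the partition exists, utility $W$ is attained.

Suppose that it does not exist. Consider a worker of step $(g,z)$, and put $v=F(z)+gh$. The worker holds at most three tasks. With two or fewer, its total reduced profit is at most $2Y+O(\zeta)\le3v-h$.

If it holds three tasks, from steps $(g_l,z_l)$, its capacity forces $\sum_lg_l\le3g$. By (8), its total reduced profit is
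$$3v-h\Big(3g-\sum_lg_l\Big)-\tfrac12\sum_l|z_l-z|^2.$$
By the property of $\mathcal B$, this is at most $3v-h$ unless all three tasks belong to the worker's own step. Such a triple fits only if its numbers $w_j$ sum to at most $1$.

Hence every step has a worker that falls short by at least $h$. Adding back $y_{g,z}-r_j\ge0$ for all tasks bounds the utility by
$$W-|\mathcal B|G^dh=W-\Omega(G^{d-4/e}).$$

Since $m\le G^{d+2+2/e}$, the gap exceeds $m^{\theta-\delta/2}$ when $e$ and $\nu$ are large. Finally, approximate the quality parameters, $\alpha_j$, $\gamma_j$ and $W$ to $O(\log m)$ bits, inverting the maps above by grid search. This changes all utilities by $O(1)$, which the gap absorbs. ∎

### 5.4 Regret Analysis

**Theorem 5.10.** In either model of Section 3, Algorithm 2 satisfies all constraints of Section 3.2 on every sample path, and
$$\mathrm{Reg}(T)=O\Big(m\sqrt{T\log(mT)}+T\,m^\theta\log^2(m+N)\Big).$$
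Its expected time per slot is polynomial in $m$, $T$, the batch size and the bit length of the data.

*Proof.* **Budgets.** If $Q_i>VL$ for some $i\ge1$, worker $i$ is idle. If $Q_0>mVL$, all workers are idle. By induction, no queue ever exceeds its initial value. The queue update then gives
$$\sum_{s\le t}\big(\ell_i(R_s)-B_i\big)\le Q_i(t+1)-Q_i(1)\le0,$$
which is (2). The short-term constraints hold by Theorem 5.4.

**One slot.** In the scalar model, each option's profit is a smooth function of the worker's quality. In the fluctuating model, a worker's profit is $\alpha\,\mathbb E\log(1+\gamma q)$. This is a smooth function of the option's parameters $(\alpha,\gamma)=(\alpha_j,\beta_js_o)\in[0,\Lambda]\times[0,\Lambda^2]$. In both cases, the first and second derivatives are bounded in terms of $\Lambda$ alone. Lemma 5.6, with $d=1$ or $d=2$, gives rise $O(m^\theta)$.

Changing the entries by $1/m$ changes the margins in (3) by at most $2/m$, and hence the rise by at most $2$. It also changes the value of any solution by $O(1)$. Rounding resource amounts down to the grid loses $O(1)$ in total. The cap $k=\Lambda$ excludes nothing, since $r_j\ge1$. Canceling tasks when $\lambda_i>L$ only improves the priced objective.

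By Theorem 5.4, $R_t$ therefore maximizes $U_t^+(R)-\sum_{i\ge1}\lambda_i\ell_i(R)$ up to an expected error $O(m^\theta\log^2(m+|\mathcal A_t|))$. Since $\log^2x$ is concave for $x\ge3$, the mean error is at most some $\Delta=O(m^\theta\log^2(m+N))$.

**Drift.** Let $\Phi=\frac12\sum_{i\ge1}Q_i^2+Q_0^2/(2m)$. Squaring the updates gives
$$\Phi(t+1)-\Phi(t)\le m\Lambda^2+V\sum_{i\ge1}\lambda_i\ell_i(R_t)-\sum_{i\ge1}Q_iB_i-\frac{Q_0B_0}{m}.$$
Fix any rule allowed in the definition of $U^*$, and let $R_t^*$ be its schedule for $\mathcal A_t$. It is independent of the past. Conditionally on the past, the mean of $V\sum_{i\ge1}\lambda_i\ell_i(R_t^*)$ is thus at most $\sum_{i\ge1}Q_iB_i+Q_0B_0/m$.

Compare $R_t$ with $R_t^*$ in the priced objective and sum over $t$. As $\Phi(1)=m\bar Q^2$ and $\Phi\ge0$,
$$\sum_t\mathbb E\big[U_t^+(R_t^*)-U_t^+(R_t)\big]\le T\Delta+\frac{Tm\Lambda^2+m\bar Q^2}{V}=T\Delta+O(m\sqrt T).\tag{9}$$

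**Learning.** For $r$ independent samples in $[0,1]$, the empirical mean has error above $\epsilon$ with probability at most $2e^{-2r\epsilon^2}$, by Hoeffding's inequality. The same bound holds for the uniform error of the empirical distribution function [24]. By a union bound over workers and sample counts, all errors are at most $\epsilon_i$ except with probability $1/(2mT)$. The exceptional event contributes $O(1)$ to the regret.

Outside this event, each optimistic profit exceeds the true expected profit by an amount in $[0,2L\epsilon_i]$. In the scalar model, this holds because (1) is nondecreasing and $L$-Lipschitz in $q$. In the fluctuating model, the optimistic distribution function lies between $F_i-2\epsilon_i$ and the true one $F_i$, and integration by parts gives the claim.

Thus $U_t^+(R_t^*)\ge U(R_t^*)$. Each worker performs at most $\Lambda$ tasks per slot and is observed whenever used, so
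$$\sum_t\big(U_t^+(R_t)-U(R_t)\big)\le2L\Lambda m\Big(1+\sum_{r=1}^T\sqrt{\ln(2mT)/r}\Big).$$
Combine this with (9) and take the supremum over rules. ∎

**Theorem 5.11.** The following hold in either model of Section 3, with at most $3m$ tasks per batch.

1. For all $m\ge2$ and $T\ge1$, every online scheduler has regret $\Omega(m\sqrt T)$ on some instance.
2. Fix $0<\delta<\theta$ and $c>0$. Unless NP = RP, no scheduler whose expected running time is polynomial in $T$ and the input length has $\mathrm{Reg}(T)\le m^{\theta-\delta}T+m^cT^{1-\delta}$ for all $T$ and all instances with sufficiently large $m$.

*Proof.* (1) We may assume that $m$ is even, by giving one worker zero capacity if necessary. Take $b_i=\tau=1$ and nonbinding budgets. Each batch has $m/2$ tasks with $(\alpha,\beta,r)=(10,1,1)$.

Pair the workers, and let an independent fair coin choose the good worker in each pair. Ratings are Bernoulli, with mean $\frac12+\epsilon$ for good workers and $\frac12-\epsilon$ for the others, where $\epsilon=1/(8\sqrt T)$. In both models every assignment has positive utility, and a good worker earns at least $10\epsilon$ more than a bad one.

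Reveal all past ratings to the scheduler. For one pair, the two possible laws of these ratings have relative entropy at most $32\epsilon^2T=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. If $P_i$ is the posterior probability that worker $i$ is good, then $\mathbb E\max\{0,P_i-\frac12\}$ is a quarter of this distance, and so is at most $1/8$.

A schedule uses at most $m/2$ workers. In expectation it therefore uses at most $m/4+m/8$ good ones, whereas the optimum uses $m/2$. The regret is at least $T(m/8)\cdot10\epsilon=\Omega(m\sqrt T)$.

(2) Take the instance of Theorem 5.9 with gap $m^{\theta-\delta/2}$. Present its batch in every slot, with nonbinding budgets, so that $U^*=\max_RU(R)$. Simulate the ratings and the scheduler for $T=m^{\lceil c/\delta\rceil}$ slots.

The schedule of a uniformly random slot has expected loss at most $m^{\theta-\delta}+1$. We can evaluate its utility to within $1$, because the reduction knows the quality laws. By Markov's inequality, this recognizes yes-instances with probability at least $3/4$ for large $m$, and it never accepts a no-instance. Hence NP = RP. ∎

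## 6 Conclusion

With worker-independent sizes and boundedly many tasks per worker, the rise of an explicit profit class determines its polynomial-time additive loss up to factors $m^\delta$, assuming NP ≠ RP. One algorithm attains this loss on all such classes. In the crowdsourcing model of [1], the loss exponent is $1/3$ for scalar quality and $1/2$ for fluctuating quality. Learning the qualities and enforcing the budgets add only $\tilde O(m\sqrt T)$ over the whole horizon.

The lower bounds are worst-case statements, and we report no simulations. The best dependence on $k$, the exact logarithmic factors, and a deterministic algorithm remain open.
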